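# Reinforcement Learning in First-Price Auctions: Second Prices, Clock Prices and the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated pay-as-bid auctions with fixed values. Each bidder chooses a scalar bid below his value from a finite set, observes only his own profit, and follows the basic Roth–Erev reinforcement rule. Suppose that the winners are chosen by a deterministic non-bossy clock rule, possibly followed by a reserve on the sum of the winning bids. We prove that almost surely the outcome converges to that of an equilibrium which no group of losers can upset, and we find the rate at which prices converge. With substitutes the limit is the Vickrey outcome, and with substitutes and a fixed cost it is a bidder-optimal core outcome, both up to the bid grid. For a single item with fair tie-breaking, the mixed actions converge almost surely to a Nash equilibrium. For every monotone non-bossy rule, every pure limit is immune to joint deviations of the losers.

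*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

## 1. Introduction

Hon-Snir, Monderer and Sela [10] showed that belief-based learning makes a repeated first-price auction of one item end in the second-price outcome. Their bidders see all past bids and compute best replies. Among the problems they left open are imperfect monitoring, reinforcement learning, and the identification of the structure behind convergence. This paper treats bidders who see nothing but their own profit and follow the basic rule of Roth and Erev [20, 8]. As in [10], values are fixed, bids are discrete, and bids stay below values. There are three results.

a) Theorem A concerns auctions with many winners and one scalar bid per bidder. It applies to deterministic non-bossy rules that choose the winners by a clock algorithm and may then require their bids to cover a joint reserve. The class contains efficient auctions with substitutes, with or without a fixed cost, and the provision-point game for a public project. Almost surely the set of winners settles, with polylogarithmically many exceptional rounds. The prices converge to a minimal vector that the losers cannot jointly outbid. The schemes of [10] can cycle in this class, or remain forever at an inefficient equilibrium.

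b) Theorem B concerns the auction of [10] itself, in which ties are shared fairly. For any number of bidders with integer values of at least 2, the mixed actions converge almost surely to a Nash equilibrium. If the highest value exceeds the next by at least two, the limit is exactly the second-price outcome.

c) Theorem C concerns every monotone non-bossy rule, including efficient package auctions with single-minded bidders. It does not assert convergence. It shows that a pure limit must be of the kind described in (a). For efficient rules this is, up to the grid, the selection proposed by Bernheim and Whinston [5].

The closest work on learning with fixed values deals with other algorithms. For one item, Deng, Hu, Lin and Zheng [7] prove convergence of mean-based algorithms when the highest value is shared. Kolumbus and Nisan [14] identify the limit on the assumption that it exists. Ahunbay, Zheng and Lin [1] obtain the second-price outcome without either assumption, in time average, for bidders who observe their payoff gradients. Theorem B needs only realized profits and concerns the current mixed actions. Beyond one item, Hoy, Jain and Wilkens [12] derive convergence from axioms on bid adjustment. Bhawalkar et al. [6] prove approximate convergence of multiplicative-weights learners under a greedy procurement rule.

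Clock rules, their connection with substitutes, and the static equivalence between clock and pay-as-bid auctions are due to Milgrom and Segal [16, 17]. They also relate non-bossy clock rules to iterated weak dominance, and our Proposition 1 follows that order of elimination.

General results on the Roth–Erev rule are given by Laslier, Topol and Walliser [15], Beggs [3], and Hopkins and Posch [11]. They cover, in particular, iterated strict dominance and rescaled partnership games, and they assume positive payoffs. Zero payoffs appear in the signaling model of Argiento et al. [2]. In our auctions they are the source of convergence. A loser accumulates little reinforcement, so he keeps trying all his bids, and a group of losers keeps trying all combinations of bids.

## 2. Repeated Pay-as-Bid Auctions

The set of bidders is $N=\{1,\dots,n\}$. Bidder $i$ has a finite set $B^i$ of nonnegative bids and a value $v^i>\min B^i$. An *allocation rule* $\alpha$ assigns a set of winners $\alpha(b)\subseteq N$ to each $b\in\prod_iB^i$. A winner who bids $x$ earns $r^i(x)=v^i-x$, and a loser earns zero. The auction is repeated with the same values.

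Bidder $i$ uses only bids in $A^i=\{x\in B^i:x<v^i\}$. Let $h^i=\max A^i$, which is his value rounded down. We write $A^S=\prod_{i\in S}A^i$, $A=A^N$ and $b(S)=\sum_{i\in S}b^i$.

The rule is *monotone* if a winner who raises his bid still wins. It is *non-bossy* if a bidder cannot change the set of winners without changing whether he belongs to it. Changing one bid at a time gives the following.

**Lemma 2.1.** *Under a monotone non-bossy rule, the set of winners does not change when some winners raise their bids and some losers lower theirs.*

Let $W=\alpha(h)$. A vector $x\in A^W$ is *unblocked* if $\alpha(x,h^{-W})=W$, and $U$ denotes the set of unblocked vectors. Under a monotone non-bossy rule $U$ is closed upward in $A^W$, and $\alpha(b)=W$ whenever $b\in A$ and $b^W\in U$. If $p$ is a minimal element of $U$, then $(p,h^{-W})$ is a Nash equilibrium, and no joint change of the losers' bids within $A$ alters its outcome.

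A *clock* is an algorithm for processing sealed bids. Every bidder starts active, with price $\ell^i=\min B^i$. At each step the clock, knowing only the history of prices and exits, either stops or moves the price of one active bidder $i$ to the next element of $B^i\cup\{\infty\}$. A bidder exits when his price exceeds his bid.

On stopping, the clock names a reserve $\kappa\in[-\infty,\infty)$, which may depend on the history. The active bidders win if their bids sum to at least $\kappa$, and otherwise nobody wins. We call the resulting rule a *clock rule with a reserve*, or simply a *clock rule* if $\kappa$ is always $-\infty$. Such rules are monotone. The bidders never see the clock, and the winners pay their own bids.

Suppose that $W\ne\emptyset$, and let $\ell$ and $\kappa$ be the final prices and the reserve at the profile $h$. Then

$$U=\{x\in A^W:\ x\ge \ell^W,\ x(W)\ge\kappa\}.\tag{2.1}$$

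Indeed, $(x,h^{-W})$ produces the same history as $h$ if $x\ge\ell^W$, and otherwise a member of $W$ exits.

**Example 1 (substitutes).** Let $c(S)\in[0,\infty]$ be the seller's cost of serving $S$, with $c$ nondecreasing and $c(\emptyset)=0$. The *efficient rule* maximizes $b(S)-c(S)$, and breaks ties in favor of the larger $\sum_{i\in S}2^{-i}$. It is monotone. It is also non-bossy, because $b^i$ does not affect the ranking among sets that contain $i$, or among sets that do not.

We say that $c$ has *substitutes* if a loser remains a loser when other bids rise. This follows from the condition of Kelso and Crawford [13] on $-c$. It holds for $k$ identical units and for all matroid constraints (see [18]).

With substitutes the efficient rule is a clock rule. Apply it to the vector that lists the prices of the active bidders and the bids of those who have exited. Raise the price of an active loser, and stop when there is none. Bidders who have exited remain losers, so by Lemma 2.1 the final active set is $\alpha(b)$.

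**Example 2 (a fixed cost).** Add a cost $c_0>0$ for every nonempty set to a cost function with substitutes. The efficient rule now takes the set $S$ chosen in Example 1 and serves it if $b(S)\ge c(S)+c_0$. This is a non-bossy clock rule with a reserve. The case $c\equiv0$ is the provision-point game, or the problem of small bidders who must jointly beat a fixed package bid.

**Example 3 (greedy rejection).** Fix a family $\mathcal R$ of sets that may be rejected, closed under taking subsets. Fix also an order on the pairs $(i,x)$ that is increasing in $x$. Go through the bidders in the order of $(i,b^i)$, and reject each one whose rejection keeps the rejected set in $\mathcal R$. With signs reversed, this is a stylized form of the spectrum buy-back rule of [17]. It is a clock rule. It is non-bossy, because moving a rejected bidder earlier changes no decision.

## 3. Reinforcement Learning

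At the start of round $t$, bidder $i$ has a *propensity* $q^i_t(x)$ for each $x\in A^i$. The initial propensities are arbitrary positive numbers. Independently of the other bidders, he bids $x$ with probability

$$\sigma^i_t(x)=q^i_t(x)/Q^i_t,\qquad Q^i_t=\sum_{a\in A^i}q^i_t(a).$$

He then adds his profit to the propensity of the bid he used. We call him a *reinforcement learner*. Let $P_t(b)=\prod_i\sigma^i_t(b^i)$, let $\pi^i_t(x)$ be the probability that $x$ wins against $\sigma^{-i}_t$, and put

$$L^i_t(x)=\sum_{s<t}\pi^i_s(x)/Q^i_s .$$

We write $f_t\lesssim g_t$ if $f_t\le Cg_t$ for all large $t$, and $f_t\asymp g_t$ if this holds in both directions. A sequence is *polylogarithmic* if it is $\lesssim(\log t)^K$ for some $K$. The constants $C$ and $K$ may depend on the sample path.

We use Lévy's extension of the Borel–Cantelli lemmas [21, §12.15] in the following form. If the event $E_s$ is determined by the first $s$ rounds, then almost surely

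$$1+\sum_{s<t}1_{E_s}\ \asymp\ 1+\sum_{s<t}\Pr(E_s\mid\text{the rounds before }s).\tag{3.1}$$

The next two lemmas also hold when ties are resolved by lottery or by sharing, with $\pi^i_t(x)$ read as the expected share. Logarithms of propensities are used in a similar way by Beggs [3].

**Lemma 3.1.** *Almost surely, $\log q^i_t(x)-r^i(x)L^i_t(x)$ converges to a finite limit for all $i$ and $x$. In particular, $L^i_t(x)\lesssim\log t$.*

*Proof.* Drop $i$ and $x$, and let $\Delta_t=q_{t+1}-q_t\in[0,r]$. Then

$$\sum_t\frac{\Delta_t^2}{q_t^2}\le r\Big(1+\frac r{q_1}\Big)\sum_t\Big(\frac1{q_t}-\frac1{q_{t+1}}\Big)\le\frac r{q_1}\Big(1+\frac r{q_1}\Big).$$

The conditional mean of $\Delta_t/q_t$ is $r\pi_t/Q_t$. So $\sum_{s<t}\Delta_s/q_s-rL_t$ is a martingale with bounded second moments, and it converges. Moreover, $\log q_{t+1}-\log q_t$ differs from $\Delta_t/q_t$ by at most $\Delta_t^2/q_t^2$. The last assertion follows from $q_t\le q_1+rt$. □

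**Lemma 3.2.** *Almost surely, if $\sigma_t$ converges, then its limit is a Nash equilibrium.*

*Proof.* Suppose that $x$ earns less than $x'\in A^i$ against the limit. Since $\sum_t1/Q^i_t=\infty$, Lemma 3.1 gives $q^i_t(x)/q^i_t(x')\to0$. Bids outside $A^i$ earn at most zero. □

## 4. Reinforcement Learning in Auctions: Main Theorem

**Theorem A.** *Let $\alpha$ be a non-bossy clock rule with a reserve, let every bidder be a reinforcement learner, and let $W=\alpha(h)$. Almost surely there is a minimal unblocked vector $p$, which may depend on the path, such that:*

1. *The number of rounds before $t$ in which the set of winners differs from $W$ is polylogarithmic.*
2. *For $i\in W$ we have $\sigma^i_t(p^i)\to1$. For $x<p^i$ the sequence $t\sigma^i_t(x)$ is polylogarithmic, and for $x\in A^i$ with $x\ge p^i$,*

$$\sigma^i_t(x)\asymp t^{-(x-p^i)/(v^i-p^i)}.$$

The proofs of all the theorems are in Section 8.

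Without a reserve, (2.1) shows that $p$ is the vector of final clock prices. Thus $p^i$ is the lowest bid that wins against $h^{-i}$. In Example 1, on a uniform grid that starts at zero, the limit is the Vickrey outcome for the values $h$, with each payment correct to one grid step.

For any efficient rule, $x$ is unblocked exactly when

$$x(W)-c(W)\ \ge\ x(S\cap W)+h(S\setminus W)-c(S)\qquad\text{for all }S,$$

with strict inequality if the tie-breaking favors $S$ over $W$. These are the core constraints for the values $h$. In Example 2 the limit is therefore efficient for $h$, and it is bidder-optimal among the grid outcomes that satisfy these constraints.

**Example 4.** Two bidders have value 10 and bid in $\{0,\dots,9\}$. Both win if their bids sum to at least 12, and otherwise both lose. If each best replies to the previous round, they can cycle through $(9,9),(3,3),(9,9),\dots$. Every learning scheme in the main theorem of [10], started at the equilibrium $(0,0)$, stays there. By Theorem A, reinforcement learners converge almost surely, from any initial propensities, to bids that sum to exactly 12.

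## 5. Removing Deterministic Tie-Breaking

Consider the auction of [10]. There is one item, and there are $n\ge2$ bidders with integer values $v^1\ge v^2\ge\dots\ge v^n\ge2$. Bidder $i$ bids in $A^i=\{1,\dots,v^i-1\}$. A tie for the highest bid is resolved by a fair lottery or, as in [10], by giving each tied bidder his expected profit. Put

$$a^*=\min\{v^1-2,\ v^2-1\}.$$

**Theorem B.** *In this auction, if every bidder is a reinforcement learner, then almost surely:*

1. *The winning bid is at least $a^*$ in all but finitely many rounds.*
2. *The profile $\sigma_t$ converges to a Nash equilibrium of the one-shot auction in which no bid exceeds $a^*+1$.*
3. *If $v^1\ge v^2+2$, then $\sigma^1_t(v^2)\to1$. In the limit, bidder 1 wins and pays $v^2$.*

The proofs of parts 1 and 3 use the learning rule of bidders 1 and 2 only. The others may follow any behavior strategies with bids below their values.

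## 6. Other Allocation Rules

With general complementarities we do not prove convergence, but we can say which pure outcomes are possible limits.

**Theorem C.** *Let $\alpha$ be monotone and non-bossy, and let every bidder be a reinforcement learner. Almost surely the following holds for every $S\subseteq N$ and $p\in A^S$. Suppose that $\sigma^i_t(p^i)\to1$ for all $i\in S$, and that either*

*(a) the set of winners differs from $S$ in at most $t^{o(1)}$ of the first $t$ rounds, or*

*(b) $\sigma_t$ converges to a pure profile at which the set of winners is $S$.*

*Then $S=\alpha(h)$, and $p$ is a minimal unblocked vector.*

The theorem applies to the efficient rule for every cost function. Such auctions can have pure equilibria in which several losers could win together but none can win alone. The probability of converging to one of them is zero.

## 7. Additional Remarks and Open Problems

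**Rates.** In Theorem A the allocation is learned much faster than the prices. A winner underbids only polylogarithmically often. He uses each bid $x>p^i$ in $A^i$ about $t^{(v^i-x)/(v^i-p^i)}$ times in the first $t$ rounds.

**Bossy rules.** Non-bossiness cannot be dropped. Suppose that bidder 3 never wins, but his bid decides whether bidder 1 or bidder 2 does. This is a clock rule. His propensities never change, so the allocation never settles.

**Other reinforcement rules.** The proofs use the facts that a loser receives no reinforcement and that nothing is forgotten. They do not cover the variants of [20] with forgetting or experimentation.

**Package auctions.** We do not know whether play converges when several small bidders face a package bidder who also learns. Nor do we know the distribution of $p$ in Theorem A when there are several minimal unblocked vectors.

## 8. Proofs

### Proof of Theorem A

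Proposition 1 reduces the auction to a game in which the members of $W$ all win or all lose. Proposition 2 proves convergence in that game. The rates are derived last.

Call $b\in A$ *regular* if either $b^W\in U$, in which case $\alpha(b)=W$, or $\alpha(b)=\emptyset$.

**Proposition 1.** *Almost surely, the number of rounds before $t$ with an irregular profile is polylogarithmic.*

*Proof of Proposition 1.* Fix a path on which Lemma 3.1 holds, and on which (3.1) holds for the occurrences of every profile. Call a bid $x$ of bidder $i$ *dormant* if $q^i_t(x)$ is polylogarithmic. Call a profile $b$ *rare* if $\sum_{s<t}P_s(b)$ is polylogarithmic, and *frequent* otherwise.

By (3.1), rare profiles occur polylogarithmically often. So it suffices to show that frequent profiles are regular. For the same reason, $x$ is dormant if $i$ loses at every frequent profile with $b^i=x$.

**Claim 1.** *Let $b$ be frequent and let $b^j$ be dormant. For every $x\in A^j$, the profile $(x,b^{-j})$ is frequent, $j$ loses at it, and $\alpha(x,b^{-j})=\alpha(b)$.*

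*Proof of Claim 1.* Propensities never decrease. Hence for $s<t$,

$$P_s(b)\le \frac{q^j_t(b^j)}{q^j_1(x)}\,P_s(x,b^{-j}),$$

so $(x,b^{-j})$ is frequent. If $x$ won against $b^{-j}$, we would have $P_s(b)\le q^j_t(b^j)\pi^j_s(x)/Q^j_s$. Then

$$\sum_{s<t}P_s(b)\le q^j_t(b^j)L^j_t(x),$$

and $b$ would be rare by Lemma 3.1. So every bid in $A^j$ loses against $b^{-j}$, and non-bossiness gives the last assertion. □

Run the clock on the profile $h$. We show by induction on its steps that every bid in $A^j$ below the current price $\ell^j$ is dormant. Initially there are no such bids.

Assume that the statement holds at some step, and let $b$ be frequent. Put $\hat b^j=\max\{b^j,\ell^j\}$ if $j$ is active, and $\hat b^j=h^j$ if $j$ has exited. The profile $\hat b$ produces the same clock history as $h$ up to this step. It is obtained from $b$ by changing only dormant bids. Applying Claim 1 to one coordinate at a time gives

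$$\alpha(\hat b)=\alpha(b).\tag{8.1}$$

Suppose that the next step raises the price of $i$ from $\ell^i$. If $b^i=\ell^i$, then $i$ exits under $\hat b$, so he loses at $b$ by (8.1). This holds for every frequent $b$, so $\ell^i$ is dormant. The induction is complete.

Now apply (8.1) when the clock stops. If $W=\emptyset$, then $\alpha(\hat b)=\emptyset$, because $\hat b\le h$ and the two profiles have the same history. Otherwise $\alpha(b)=\alpha(\hat b)$ is $W$ or $\emptyset$. If it is $W$, Claim 1 shows that no member of $W$ uses a dormant bid at $b$. Then $\hat b=(b^W,h^{-W})$, and $b^W\in U$. In every case $b$ is regular. □

If $W=\emptyset$, this proves Theorem A. Assume from now on that $W\ne\emptyset$.

**Proposition 2.** *Almost surely there is $p\in U$ such that $\sigma^i_t(p^i)\to1$ for all $i\in W$.*

*Proof of Proposition 2.* Call a round a *success* if $b^W\in U$. Let $S_t$ and $J_t$ be the numbers of successes and of irregular rounds before $t$. Then $Q^i_t\lesssim1+S_t+J_t$. Since $h^W\in U$, the conditional probability of a success in round $t$ is $\gtrsim(1+S_t+J_t)^{-n}$. By (3.1),

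$$1+S_t\gtrsim t\,(1+S_t+J_t)^{-n}.$$

As $J_t$ is polylogarithmic, $S_t\gtrsim t^{1/(n+1)}$. Thus the round $T_k$ of the $k$th success is finite and grows at most polynomially in $k$.

We measure propensities in numbers of wins, putting $m^i_t(x)=q^i_t(x)/r^i(x)$. A win with the bid $x$ increases $m^i_t(x)$ by one.

For $x\in U$, let $e(x)$ be the vector indexed by the pairs $(i,a)$, with $i\in W$ and $a\in A^i$, whose entry is 1 if $x^i=a$ and 0 otherwise. Let $D$ be the convex hull of these vectors. Let $X_k$ be the bid vector of $W$ at the $k$th success, and put

$$y_k=\frac1k\sum_{j\le k}e(X_j)\in D.$$

Give $y_k$ zero entries for the bidders outside $W$ when comparing it with $m_t$. For an integer $K$, let $E_K$ be the event that

$$\|m_t-ky_k\|_\infty\le(\log k)^K\qquad\text{whenever }k\ge3\text{ and }T_k<t\le T_{k+1}.\tag{8.2}$$

The difference in (8.2) comes from the initial propensities and the irregular rounds. So almost surely some $E_K$ occurs.

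Define

$$\Psi(y)=\sum_{x\in U}\prod_{i\in W}r^i(x^i)y^i(x^i),\qquad \mu_y(x)=\frac1{\Psi(y)}\prod_{i\in W}r^i(x^i)y^i(x^i)\quad(x\in U).$$

Thus $\Psi$ is the expected product of the winners' profits under $y$. It is positive on $D$. Put

$$G(y)=\sum_{x\in U}\mu_y(x)e(x),\qquad F(y)=G(y)-y.$$

These maps are smooth near $D$, and $G(D)\subseteq D$. So the differential equation $\dot y=F(y)$ leaves $D$ invariant. With $g^i_a=\partial\log\Psi/\partial y^i(a)$, we have $F^i_a=y^i(a)(g^i_a-1)$.

**Claim 2.** *Almost surely there are vectors $z_k$ such that $z_{k+1}=z_k+F(y_k)/(k+1)$ and $|z_k-y_k|\lesssim k^{-1/3}$. Moreover,*

$$\sum_k\frac{|F(y_k)|^2}{k+1}<\infty\qquad\text{and}\qquad F(y_k)\to0.\tag{8.3}$$

*Proof of Claim 2.* Condition on $T_{k+1}=t$ and on the history before round $t$. The law of $X_{k+1}$ is then $\mu_y$ with $y=m^W_t/k$. By (8.2),

$$y_{k+1}=y_k+\frac{F(y_k)+\xi_k+\zeta_k}{k+1},$$

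where the $\xi_k$ are bounded martingale differences and $k|\zeta_k|$ is polylogarithmic. The series $\sum_kk^{1/3}\xi_k/(k+1)$ converges almost surely, since its variances are summable. Summation by parts shows that

$$z_k=y_k+\sum_{j\ge k}\frac{\xi_j+\zeta_j}{j+1}$$

has the stated properties.

On $D$ we have $\sum_aF^i_a=0$ for each $i$. Therefore

$$\nabla\log\Psi\cdot F=\sum_{i,a}y^i(a)(g^i_a-1)^2\ge|F|^2.$$

For large $k$, Taylor's formula gives

$$\log\Psi(z_{k+1})-\log\Psi(z_k)\ge\frac{|F(y_k)|^2}{k+1}-O(k^{-4/3}).$$

Since $\log\Psi$ is bounded near $D$, the series in (8.3) converges.

Finally, $y_k$ moves by $O(1/k)$ per step. If $|F(y_k)|\ge\varepsilon$, then $|F(y_j)|\ge\varepsilon/2$ for $k\le j\le(1+\delta)k$, where $\delta>0$ does not depend on $k$. By the convergence of the series, this happens only finitely often. □

**Claim 3.** *Each vertex $e(p)$, $p\in U$, is isolated among the zeros of $F$ in $D$. At any other zero $y\in D$, the derivative $F'(y)$ has a positive eigenvalue. A corresponding eigenvector lies in the space $V_y$ of vectors that vanish outside the support of $y$ and have sum zero for each bidder.*

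*Proof of Claim 3.* At $e(p)$, for $a\ne p^i$, the number $g^i_a$ is $0$ or $r^i(a)/r^i(p^i)$. Neither equals 1. So every nearby zero has $y^i(a)=0$.

Let $y$ be a zero that is not a vertex. The marginals of $\mu=\mu_y$ are the $y^i$. Write an element of $V_y$ as $(y^i(a)f^i(a))_{i,a}$, where $f^i$ has mean zero under $y^i$. In this direction the derivative of $\mu_y(x)$ is $\mu(x)\sum_jf^j(x^j)$. Hence $F'(y)$ acts on $V_y$ as the operator

$$(Tf)^i(a)=\mathbb E_\mu\Big[\sum_{j\ne i}f^j(x^j)\ \Big|\ x^i=a\Big].$$

This operator is self-adjoint for the inner product $\sum_i\mathbb E_{y^i}[f^i\tilde f^i]$, and

$$\langle f,Tf\rangle=\sum_{i\ne j}\operatorname{Cov}_\mu\big(f^i(x^i),f^j(x^j)\big).$$

It suffices to make this expression positive.

Choose $i$ such that $y^i$ is not a point mass, and let $Y=\sum_{j\in W\setminus\{i\}}x^j$. By (2.1), $\mu$ is the product measure $\nu$ with $\nu^j(a)\propto r^j(a)y^j(a)$, conditioned on $x^i+Y\ge\kappa$. On the support of $y^i$ we have $g^i_a=1$, so $r^i(a)\,\nu(Y\ge\kappa-a)$ is a positive constant there.

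Since $r^i$ is strictly decreasing, $\nu(Y\ge\kappa-a)$ is strictly increasing on that support. A larger $a$ thus admits additional, lower values of $Y$ with positive probability. Consequently

$$\mathbb E_\mu[Y\mid x^i=a]=\mathbb E_\nu[Y\mid Y\ge\kappa-a]$$

is strictly decreasing in $a$, and $\operatorname{Cov}_\mu(x^i,Y)<0$. So $\operatorname{Cov}_\mu(x^i,x^j)<0$ for some $j\ne i$. Take $f^i$ and $f^j$ to be $-x^i$ and $x^j$, centered, and let the other components vanish. □

The mixed zeros need not be isolated, and they may lie on the boundary of $D$. In place of the usual nonconvergence theorems [19, 4], we exclude them by counting states. The next claim is a stochastic counterpart of volume preservation in the replicator dynamics (see [9]).

**Claim 4.** *There is a deterministic constant $C$ such that, for every positive vector $m$,*

$$\Pr(m_t=m\text{ for some }t)\le C\prod_{j\in N}\frac{\sum_am^j(a)}{\prod_am^j(a)}.$$

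*Proof of Claim 4.* Put

$$w(m,b)=\prod_{j\in N}r^j(b^j)m^j(b^j),\qquad Z(m)=\sum_{b\in A:\,\alpha(b)\ne\emptyset}w(m,b),\qquad\Pi(m)=\prod_{j,a}m^j(a).$$

From the state $m$, the next change of state is caused by the profile $b$ with probability $w(m,b)/Z(m)$. It adds the vector $d_b$, which has ones in the coordinates $(j,b^j)$ with $j\in\alpha(b)$ and zeros elsewhere. The ratio $w(m,b)/\Pi(m)$ does not depend on these coordinates.

Let $R(m)$ be the probability of visiting $m$. We show that $R(m)\le C_0Z(m)/\Pi(m)$, where $C_0$ is chosen to give equality at the initial state. For any other state we use induction on the total number of wins. Summing over the possible predecessors,

$$R(m)=\sum_bR(m-d_b)\frac{w(m-d_b,b)}{Z(m-d_b)}\le C_0\sum_b\frac{w(m-d_b,b)}{\Pi(m-d_b)}\le C_0\frac{Z(m)}{\Pi(m)}.$$

Finally, $Z(m)$ is at most a constant times $\prod_j\sum_am^j(a)$. □

On $E_K$, the equality $y_k=y$ requires a visit to a state within $(\log k)^K$ of $ky$. There are polylogarithmically many such states. In each of them, $m^i(a)$ is at least $1+ky^i(a)$ divided by a polylogarithmic factor. Claim 4 therefore gives a deterministic $K_1$, depending on $K$, such that for $k\ge3$,

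$$\Pr(E_K,\ y_k=y)\le(\log k)^{K_1}\prod_{i\in W}\frac{k}{\prod_a(1+ky^i(a))}.\tag{8.4}$$

For an open ball $O$, let $\Gamma_O(s)$ be the set of points of $D$ from which the solution of $\dot y=F(y)$ stays in $O$ during the time interval $[0,s]$.

**Claim 5.** *Every zero $y^*\in D$ that is not a vertex is the center of a ball $O$ with the following property. For every $K$ and every sufficiently large $\gamma$, almost surely on $E_K$, we have $y_{2^l}\notin\Gamma_O(\gamma\log l)$ for all large $l$.*

*Proof of Claim 5.* Let $M=F'(y^*)$. Split the space into the invariant subspaces $V^+$ and $V^0$ that belong to the eigenvalues with positive and with nonpositive real part. Let $4\lambda$ be the smallest positive real part. Choose an inner product that makes the two subspaces orthogonal and satisfies

$$\langle d,Md\rangle\ge3\lambda\|d\|^2\ \text{ on }V^+,\qquad\langle d,Md\rangle\le\lambda\|d\|^2\ \text{ on }V^0.$$

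The space $V_{y^*}$ is spanned by vectors that move unit mass between two bids in the support of one bidder. By Claim 3 one such vector $u$ is not in $V^0$. Say that it moves mass between the bids $a$ and $a'$ of bidder $i$. Let $\Phi(d)=\|d^+\|^2-\|d^0\|^2$. After scaling down the norm on $V^0$, we may assume that $\Phi(u)>0$.

The bilinear form associated with $\Phi$ satisfies $\Phi(d,Md)\ge2\lambda\Phi(d)+\lambda\|d\|^2$. So for $y,y'$ in a small ball $O$ around $y^*$,

$$\Phi\big(y-y',\,F(y)-F(y')\big)\ge2\lambda\,\Phi(y-y').$$

For two solutions that stay in $O$, it follows that

$$\Phi(y(s)-y'(s))\ge e^{4\lambda s}\,\Phi(y(0)-y'(0)).$$

The left side is bounded. Hence $\Gamma_O(s)$ meets every line parallel to $u$ in a set of diameter $O(e^{-2\lambda s})$. We take $O$ so small that the positive coordinates of $y^*$ are bounded away from zero on it.

Now sum (8.4) over the points $y\in\Gamma_O(s)$ for which $ky$ is integral. For each bidder in $W$, designate one coordinate that is positive at $y^*$, choosing $a'$ for bidder $i$.

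- Each designated coordinate is determined by the others. Its factor in (8.4) cancels one factor $k$, up to a constant.
- Given the remaining coordinates, $y^i(a)$ takes $O(ke^{-2\lambda s}+1)$ values, each with weight $O(1/k)$.
- Each remaining coordinate contributes a harmonic sum, which is $O(\log k)$.

Thus, for some $K_2$ independent of $k$ and $s$,

$$\Pr\big(E_K,\ y_k\in\Gamma_O(s)\big)\le(\log k)^{K_2}\big(e^{-2\lambda s}+1/k\big).$$

Take $k=2^l$ and $s=\gamma\log l$, with $2\lambda\gamma\ge K_2+2$. The bound is summable in $l$, and the Borel–Cantelli lemma applies. □

We can now finish the proof of Proposition 2. By Claim 3, the zeros that are not vertices form a compact set. Choose finitely many balls from Claim 5 such that the concentric balls of half the radius cover this set. Fix $K$ and a $\gamma$ that works for all of them. Fix a path in $E_K$ on which the conclusions of Claims 2 and 5 hold.

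Let $I_l$ be the set of $k\ge2^l$ such that $\sum_{2^l\le j<k}1/(j+1)\le\gamma\log l$. For a large integer $H$, each $k$ belongs to $O(\log H)$ of the sets $I_l$ with $H\le l\le2H$. By (8.3), one of these $l$ satisfies

$$\sum_{k\in I_l}\frac{|F(y_k)|^2}{k+1}\lesssim\frac{\log H}H.$$

By the Cauchy–Schwarz inequality, $\sum_{k\in I_l}|F(y_k)|/(k+1)\to0$ along these values of $l$. Claim 2 then gives $\max_{k\in I_l}|y_k-y_{2^l}|\to0$.

Claim 2 also exhibits $(y_k)$ as a perturbed Euler scheme for $\dot y=F(y)$. By Gronwall's inequality, its distance on $I_l$ from the solution that starts at $y_{2^l}$ is at most $C2^{-l/3}e^{C\gamma\log l}$, which tends to zero. So along our sequence of $l$, this solution moves by $o(1)$ during the time $\gamma\log l$.

By Claim 5, $y_{2^l}$ then lies outside all the half-radius balls for large $l$ in the sequence. Since $F(y_k)\to0$, some vertex $e(p)$ is a limit point of $(y_k)$.

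The set of limit points consists of zeros of $F$, and it is connected because $y_{k+1}-y_k\to0$. As $e(p)$ is an isolated zero, $y_k\to e(p)$. Proposition 2 now follows from (8.2). □

*Completion of the proof of Theorem A.* The probability of a success tends to one, so $q^i_t(p^i)\asymp Q^i_t\asymp t$ for $i\in W$. Put $\Lambda^i_t=\sum_{s<t}1/Q^i_s$, so that $\Lambda^i_t\asymp\log t$. If $(x,p^{-i})\in U$, then $\pi^i_t(x)\to1$, and Lemma 3.1 gives

$$\log q^i_t(x)=(r^i(x)+o(1))\,\Lambda^i_t.\tag{8.5}$$

For $x<p^i$ this would imply $q^i_t(x)/q^i_t(p^i)\to\infty$. Hence $p$ is minimal in $U$. For $x>p^i$, (8.5) gives $\sigma^i_t(x)\lesssim t^{-\eta}$ for some $\eta>0$.

Let $x<p^i$. By minimality, $x$ wins only in irregular rounds, or when another member $j$ of $W$ bids above $p^j$. By Proposition 1 and (3.1),

$$q^i_t(x)\lesssim(\log t)^K+\sum_{s<t}q^i_s(x)\,s^{-1-\eta}$$

for some $K$. The discrete Gronwall inequality shows that $q^i_t(x)$, and hence $t\sigma^i_t(x)$, is polylogarithmic. The set $W$ wins whenever $b^W\ge p$, so part 1 follows from (3.1).

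Finally, let $x\ge p^i$. By the preceding paragraph, $t(1-\pi^i_t(x))$ is polylogarithmic. So $\Lambda^i_t-L^i_t(x)$ converges, and $q^i_t(x)\asymp\exp(r^i(x)\Lambda^i_t)$. Comparing with $q^i_t(p^i)\asymp t$ gives $q^i_t(x)\asymp t^{r^i(x)/r^i(p^i)}$. This completes part 2. □

### Proof of Theorem B

If $v^1=2$, every bidder has only one bid. So assume that $v^1\ge3$, which gives $a^*\ge1$. Let

$$H_t(a)=\prod_j\sigma^j_t(\{1,\dots,a\})$$

be the probability that the winning bid in round $t$ is at most $a$. Call a level $a\ge1$ *cleared* on a given path if $\sum_tH_t(a-1)<\infty$. Level 1 is cleared. If $a$ is cleared, then by (3.1) the bids below $a$ win only finitely often, and their propensities are eventually constant.

**Claim 6.** *Let $a$ be cleared and let $v^i\ge a+2$. Put $\rho=r^i(a)/(2r^i(a+1))$. Then $q^i_t(a)/q^i_t(a+1)^\rho$ converges to a finite limit. Moreover $\rho\le1$, and $\rho\le3/4$ if $v^i\ge a+3$.*

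*Proof of Claim 6.* Let $\theta_t$ be the probability that all the other bids are below $a$. When the highest other bid equals $a$, the bid $a$ obtains a share of at most one half, while $a+1$ wins outright. Hence

$$\pi^i_t(a)\le\tfrac12\pi^i_t(a+1)+\theta_t.$$

If $a=1$, then $\theta_t=0$. Otherwise $H_t(a-1)\ge\theta_tq^i_1(1)/Q^i_t$. In both cases $\sum_t\theta_t/Q^i_t<\infty$. So $L^i_t(a)-\frac12L^i_t(a+1)$ converges in $[-\infty,\infty)$. Multiply by $r^i(a)$ and apply Lemma 3.1. The bounds on $\rho$ follow from $r^i(a)=r^i(a+1)+1$. □

**Claim 7.** *If $a$ is cleared and $a<a^*$, then $a+1$ is cleared.*

*Proof of Claim 7.* Here $v^1\ge a+3$ and $v^2\ge a+2$. For $i=1,2$ put

$$u^i_t=\sum_{x\le a}q^i_t(x),\qquad w^i_t=q^i_t(a+1).$$

By Claim 6, $u^1_t\lesssim(w^1_t)^{3/4}$ and $u^2_t\lesssim w^2_t$.

Let $Y_t=1+\sum_{s<t}H_s(a+1)$. The bid $a+1$ can win only if all bids are at most $a+1$. Given this event, bidder $i$ bids $a+1$ with probability $w^i_t/(u^i_t+w^i_t)\gtrsim1$, and his share is then at least $1/n$. By (3.1), $w^1_t\asymp w^2_t\asymp Y_t$.

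Put

$$\varepsilon_t=\frac1{Q^2_t}\prod_{j\ne2}\sigma^j_t(\{1,\dots,a\}).$$

Then

$$\varepsilon_t\le H_t(a+1)\cdot\frac{u^1_t}{u^1_t+w^1_t}\cdot\frac1{u^2_t+w^2_t}\ \lesssim\ \frac{Y_{t+1}-Y_t}{Y_t^{5/4}}.$$

Since $Y_{t+1}\le2Y_t$, comparison with an integral gives $\sum_t\varepsilon_t<\infty$.

Now $L^2_t(a)\le\sum_{s<t}\varepsilon_s$. By Lemma 3.1, $q^2_t(a)$ is bounded, and so is $u^2_t$. Therefore $H_t(a)=u^2_t\varepsilon_t$ is summable. □

By induction $a^*$ is cleared, which proves part 1.

For part 2, put $\bar x^i=\min\{v^i-1,\,a^*+1\}$. We show that $q^i_t(x)/q^i_t(\bar x^i)$ has a finite limit for every $x\in A^i$ other than $\bar x^i$.

**Case 1** ($x<a^*$). The numerator is eventually constant, and the denominator is nondecreasing.

**Case 2** ($x=a^*$, so that $\bar x^i=a^*+1$). Apply Claim 6, and note that $q^i_t(a^*+1)^{\rho-1}$ is nonincreasing.

**Case 3** ($x>a^*+1$). This is possible only if $i=1$, $v^1>v^2$ and $a^*+1=v^2$. Both $x$ and $v^2$ win with certainty, so the ratio tends to zero by Lemma 3.1.

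Thus $\sigma_t$ converges, and the limit gives no weight to bids above $a^*+1$. By Lemma 3.2 it is a Nash equilibrium.

For part 3, we have $a^*=v^2-1$ and $v^1\ge a^*+3$. The bid $v^2$ always wins, so $q^1_t(v^2)\to\infty$ by Lemma 3.1. Since $\rho\le3/4$, the ratios of bidder 1 tend to zero in all three cases. □

### Proof of Theorem C

Assume (a). For $j\notin S$ we have $Q^j_t\le t^{o(1)}$, and therefore $\sigma^j_t(h^j)\ge t^{-o(1)}$. By (3.1), the profile $(p,h^{-S})$ occurs in $t^{1-o(1)}$ of the first $t$ rounds. By (a), its set of winners must be $S$. Lemma 2.1 gives $\alpha(h)=S$, and $p$ is unblocked. Minimality follows from (8.5) as before.

It remains to show that (b) implies (a). Let $b$ be the limit profile, which is an equilibrium by Lemma 3.2. Let $i\in S$ and $x<p^i$. Then $x$ loses against $b^{-i}$, so $\pi^i_t(x)\to0$. Also $Q^i_t\asymp t$, so Lemma 3.1 gives $q^i_t(x)=t^{o(1)}$. By (3.1), there are at most $t^{o(1)}$ rounds before $t$ in which some $i\in S$ bids below $p^i$.

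Consider any other round, with profile $\tilde b$, and suppose that $\alpha(\tilde b)\ne S$. Then some $j\notin S$ wins with a bid different from $b^j$. Otherwise, let the members of $S$ bid as in $\tilde b$, and let each $j\notin S$ bid $\min\{b^j,\tilde b^j\}$. By Lemma 2.1, the set of winners at this profile would equal both $\alpha(\tilde b)$ and $\alpha(b)=S$.

Let $N_t$ be the number of rounds before $t$ in which the set of winners is not $S$. We have shown that

$$N_t\lesssim t^{o(1)}+\sum_{j\notin S}\big(1-\sigma^j_t(b^j)\big)Q^j_t.$$

For $j\notin S$ we have $Q^j_t\lesssim1+N_t$ and $\sigma^j_t(b^j)\to1$. So the sum is $o(1+N_t)$, and $N_t\le t^{o(1)}$. □
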